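# A SPECTRAL KRAFT INEQUALITY AND UNIVERSAL INFERENCE FOR STATIONARY SOURCES

Claude

*Autonomous unpublished manuscript*

Given an arbitrary statistical model on a finite alphabet, we determine how well the next letter of a stationary source can be predicted, in Kullback-Leibler risk, compared with the best distribution of the model. The source need not be mixing and need not belong to the model. The answer is given by the largest eigenvalue $\lambda_n$ of the matrix $\sup_\theta\sqrt{p_\theta(a)p_\theta(b)}$, indexed by words of length $n$. The excess risk $n^{-1}\log\lambda_n$ can be reached with $2n$ observations, and it cannot be beaten with $n$, up to a boundary term which vanishes for memoryless models. The trace of the same matrix is Shtarkov's sum, which governs universal coding.

We deduce that the minimax rate of a memoryless model solves a fixed point equation involving only the cost of coding its Hellinger balls. We also show that compact analytic models, including positive hidden Markov models of unknown order, admit an exact oracle inequality with remainder $O(1/N)$ for every stationary source. The same idea gives explicit double mixture estimators for countable models and for context trees.

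*AMS subject classifications.* Primary 62B10; secondary 62C20, 62M20, 94A29.

*Key words and phrases.* Universal Inference, Double Mixture, Shtarkov Sum, Stationary Source, Hidden Markov Model, Context Tree.

## 1. Introduction

Estimating the law of the next letter of a text from the $N$ previous ones is a basic task in statistics and in information theory. Real texts are not independent samples, their mixing properties are unknown, and they belong to no tractable model. A reasonable goal is therefore to choose a model $\{p_\theta\}_{\theta\in\Theta}$ and to look for an estimator $\hat p$ such that, for *every* stationary source $P$,

$$L_P(\hat p)\le\inf_{\theta\in\Theta}\big\{L_P(\theta)+r_N(\theta)\big\},\tag{1.1}$$

where $L_P$ is the expected logarithmic loss. The question is which remainders $r_N$ are possible.

For the cumulative loss used in coding theory the corresponding question has a complete answer. A regret can be guaranteed if and only if it satisfies a Kraft inequality (Shtarkov [19]), and twice-universal codes ([18], [22]) follow at once. Averaging the conditional probabilities of a code turns it into an estimator. This device was introduced for independent data ([1], [3], [23]) and adapted to stationary sources by Han, Jana, Jiang and Wu ([9], [10]). In dimension $d$ it gives a remainder of order $d\log N/N$. This is optimal for unrestricted Markov chains with at least three states and for unrestricted hidden Markov models ([9], [10]), but it is too large for Bernoulli distributions.

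Vert ([20]) asked how twice-universal codes should be modified for statistical estimation. For finite context models and exchangeable data, he lowered the inverse temperature of the posterior and inflated the prior weight of large models. The logarithm survives in his bound through the temperature.

Remainders without logarithm are known for independent or exchangeable data. They are obtained by splitting the sample ([3], [21]), by leave-one-out arguments in particular models ([5], [14]), or by localization. Localization goes back to Le Cam ([12]) and Birgé ([2]) for the Hellinger loss, and was developed in [3], [24] and, for aggregation under the square loss, in [15]. Shtarkov sums appear in excess risk bounds for independent data in [7]. For dependent data, the parametric rate is proved in [9] for correctly specified reversible chains with a spectral gap. To our knowledge none of these works provides a criterion for (1.1) which is both necessary and sufficient.

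In this paper we give such a criterion. Shtarkov's condition states that a certain matrix has *trace* at most one. The condition for inference is that the same matrix has *norm* at most one. The reason is that two consecutive blocks of a stationary source have the same law, so that the ratio $\phi(b)/\phi(a)$ which turns a nonnegative matrix into a Markov kernel costs nothing on average. Dependence and misspecification then disappear from the problem, and it only remains to estimate a norm which depends on the model alone.

The framework is described in section 2. Section 3 contains the criterion (theorem 1) and an explicit double mixture (theorem 2). Section 4 compares coding and estimation, and identifies the minimax rate of memoryless models (theorem 3). Section 5 treats hidden Markov models (theorem 4) and context trees (theorem 5). The proofs are gathered in section 6.

## 2. Notations and framework

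Let $\mathcal Y$ be a finite alphabet with $\alpha\ge2$ letters. A *source* is the law $P$ of a stationary process $(Y_t)_{t\in\mathbb Z}$ with values in $\mathcal Y$. We write $X_t=(\dots,Y_{t-2},Y_{t-1})$ for the past at time $t$.

This class is very wide. A finite exchangeable sample becomes a source when it is repeated periodically. So does any deterministic text, read cyclically from a uniformly chosen position.

### 2.1. Models

DEFINITION 1. *A model is a family $\{p_\theta(y|x)\}_{\theta\in\Theta}$ of measurable conditional distributions of a letter $y$ given a past $x$. For a word $a\in\mathcal Y^n$ we put*

$$p_\theta(a|x)=\prod_{t=1}^n p_\theta(a_t|xa_1\dots a_{t-1}),\qquad \bar p_\theta(a)=\sup_x p_\theta(a|x).$$

*The boundary cost $\kappa(\theta)$ is the smallest number such that $\bar p_\theta(a)\le e^{\kappa(\theta)}p_\theta(a|x)$ for all words $a$ and pasts $x$. It is $+\infty$ if there is no such number.*

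The model is *memoryless* if $p_\theta(y|x)$ does not depend on $x$. In that case $\bar p_\theta=p_\theta$ and $\kappa=0$. For a Markov chain of order $r$ whose transition probabilities are at least $\eta$, we have $\kappa\le r\log(1/\eta)$.

### 2.2. Problem

An estimator based on $N$ observations is a conditional distribution $\hat p(y|Y_1^N)$. The losses are

$$L_P(\hat p)=\mathbf E_P\log\frac1{\hat p(Y_{N+1}|Y_1^N)},\qquad L_P(\theta)=\mathbf E_P\log\frac1{p_\theta(Y_{N+1}|X_{N+1})}.$$

Subtracting the entropy rate of $P$ turns both into conditional Kullback-Leibler risks. The minimax excess risk of the model is

$$\mathcal R_N=\inf_{\hat p}\ \sup_{P,\theta\,:\,L_P(\theta)<\infty}\big\{L_P(\hat p)-L_P(\theta)\big\}.\tag{2.2}$$

It is nonincreasing in $N$. More generally, an estimator *achieves the remainder* $r_N$ if (1.1) holds for every source.

## 3. The spectral criterion and the double mixture estimator

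Let $Q(b|a)$ be a transition matrix on $\mathcal Y^n$, and let $Q_j(y|a\,b_1^{j-1})$ be the conditional law of the $j$-th letter of $b$ under $Q(\cdot|a)$. We attach to $Q$ the following estimator, based on $N=2n$ observations:

$$\hat p_Q(y|Y_1^N)=\frac1n\sum_{j=1}^nQ_j\big(y\,\big|\,\text{the last }n+j-1\text{ observations}\big).\tag{3.3}$$

For a penalty $c:\Theta\to\mathbb R\cup\{+\infty\}$ which is bounded below, consider the symmetric nonnegative matrix

$$K_n^c(a,b)=\sup_{\theta\in\Theta}e^{-c(\theta)}\sqrt{\bar p_\theta(a)\,\bar p_\theta(b)},\qquad a,b\in\mathcal Y^n.\tag{3.4}$$

Its largest eigenvalue, which is also its operator norm, is denoted by $\lambda_n(c)$. When $c=0$ we write $K_n$ and $\lambda_n$. Our main result is the following.

THEOREM 1. *Consider any model, any penalty $c$ and any $n\ge1$.*

*(i) If $\lambda_n(c)\le1$, then some estimator based on $2n$ observations achieves the remainder $c/n$.*

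*(ii) If some estimator based on $n$ observations achieves the remainder $c/n$, then $\lambda_n(c+\kappa)\le1$.*

*In particular,*

$$\mathcal R_{2n}\ \le\ \frac{\log\lambda_n}n\ \le\ \mathcal R_n+\frac{\sup_\theta\kappa(\theta)}n.\tag{3.5}$$

The estimator in (i) is $\hat p_Q$, for any transition matrix such that

$$Q(b|a)\ge K_n^c(a,b)\,\frac{\phi(b)}{\phi(a)},\tag{3.6}$$

where $\phi$ is a positive vector with $K_n^c\phi\le\phi$. This is the transformation which defines Markov measures of maximal entropy ([16]).

REMARK 1. For a memoryless model, $\log\lambda_n$ is the exact value of a game:

$$\log\lambda_n=\min_Q\ \sup_{(A,B),\,\theta}\mathbf E\log\frac{p_\theta(B)}{Q(B|A)}.$$

Here the training text $A$ and the test text $B$ are random words of length $n$ with the same law and arbitrary dependence, and $p_\theta(B)>0$ almost surely. This is proved along with the theorem.

Twice-universality now reduces to the triangle inequality. Consider a countable family of models $\Theta_m$ with a prior $\pi$, matrices $K_n^{(m)}$ and norms $\lambda_n^{(m)}\ge1$. The matrix $\sum_m\pi(m)K_n^{(m)}/\lambda_n^{(m)}$ has norm at most one. It dominates entrywise the matrix (3.4) of the disjoint union, for the penalty equal to $\log(\lambda_n^{(m)}/\pi(m))$ on $\Theta_m$. This gives:

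COROLLARY 1. *Some estimator based on $2n$ observations satisfies, for every source,*

$$L_P(\hat p)\le\inf_m\ \inf_{\theta\in\Theta_m}\Big\{L_P(\theta)+\frac1n\Big(\log\lambda_n^{(m)}+\log\frac1{\pi(m)}\Big)\Big\}.$$

For a countable model no eigenvector has to be computed. Let $\pi$ be a positive prior on $\Theta$, and put

$$\phi(a)=\sum_\theta\pi(\theta)\sqrt{\bar p_\theta(a)},\qquad\rho_n(\theta,\theta')=\sum_{b\in\mathcal Y^n}\sqrt{\bar p_\theta(b)\bar p_{\theta'}(b)},\qquad Z(\theta)=\sum_{\theta'}\pi(\theta')\rho_n(\theta,\theta').$$

We define the double mixture

$$Q(b|a)=\sum_{\theta,\theta'}\frac{\pi(\theta)\sqrt{\bar p_\theta(a)}}{\phi(a)}\cdot\frac{\pi(\theta')\rho_n(\theta,\theta')}{Z(\theta)}\cdot\frac{\sqrt{\bar p_\theta(b)\bar p_{\theta'}(b)}}{\rho_n(\theta,\theta')}.\tag{3.7}$$

Terms with $\rho_n=0$ are omitted, and $Q(\cdot|a)$ is arbitrary if $\phi(a)=0$. In words, we draw $\theta$ from the Gibbs posterior at inverse temperature $1/2$, draw a neighbor $\theta'$ of $\theta$, and predict with their normalized geometric mean.

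THEOREM 2. *With $Q$ given by (3.7), for every source,*

$$L_P(\hat p_Q)\le\inf_{\theta}\Big\{L_P(\theta)+\frac1n\log\frac{\sum_{\theta'}\pi(\theta')\rho_n(\theta,\theta')}{\pi(\theta)}\Big\}.$$

REMARK 2. For a memoryless model, $\rho_n\le e^{-nh^2}$, where $h^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$ is the squared Hellinger distance. The usual cost $\log1/\pi(\theta)$ is thus replaced by the cost of identifying $\theta$ among the distributions which $n$ observations cannot tell apart from it. No bound on likelihood ratios is required.

REMARK 3. The value $1/2$ of the inverse temperature was suggested in [20], for a different estimator. Here it comes from the symmetry between the two blocks. The factor $1/Z(\theta)$ plays the role of the factor of order $N^{d/2}$ by which [20] multiplies the prior weight of a model of dimension $d$.

## 4. Universal coding and statistical estimation

Shtarkov's theorem states that there is a probability $Q$ on $\mathcal Y^n$ with $\log(\bar p_\theta(a)/Q(a))\le c(\theta)$ for all $a$ and $\theta$ if and only if

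$$\sum_a\sup_\theta e^{-c(\theta)}\bar p_\theta(a)=\operatorname{tr}K_n^c\le1.$$

Since $K_n(a,b)^2\le K_n(a,a)K_n(b,b)$, we have $\lambda_n\le\operatorname{tr}K_n$. Bounding the risk by the redundancy of a code amounts to using this inequality. It can be very loose: for $M$ distinct memoryless distributions, the trace tends to $M$ and the norm tends to $1$.

There is nevertheless a precise sense in which inference is a coding problem, but a local one. Consider a memoryless model, and let $\mathcal B(q,r)$ be the set of its distributions $p$ such that $h(p,q)\le r$. Put

$$S_n(\mathcal C)=\sum_{a\in\mathcal Y^n}\sup_{p\in\mathcal C}p(a),\qquad s_n(r)=\sup_{\theta}\log S_n\big(\mathcal B(p_\theta,r)\big).$$

Thus $s_n(r)$ is the minimax coding regret of the worst Hellinger ball of radius $r$. Define the critical radius

$$\varepsilon_n=\sup\Big\{r\ge0:\ s_n(r)\ge\frac{nr^2}{400}\Big\}.\tag{4.8}$$

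THEOREM 3. *For every memoryless model and every $n\ge1$,*

$$\mathcal R_{2n}\le12\max\Big(\varepsilon_{4n}^2,\ \frac{400}n\Big).$$

*Conversely, if $\varepsilon_{2400n}^2\le1/2$, then*

$$\mathcal R_n\ge\frac{\varepsilon_{2400n}^2}{801}.$$

The minimax excess risk is therefore $\varepsilon_n^2$, up to absolute constants in the value and in the sample size, and up to a term of order $1/n$. The constants depend neither on the model nor on the alphabet, and we have not tried to optimize them.

REMARK 4. Equation (4.8) has the form of the equations of Le Cam and Birgé ([12], [2]) and of Yang and Barron ([23]), with the local coding regret in place of a metric entropy. With this replacement no richness or boundedness assumption is needed.

The condition in the lower bound holds as soon as the whole model can be coded with regret at most $1/800$ per letter at length $2400n$. Some condition is necessary. The model made of the $\alpha$ point masses has $\mathcal R_n=0$, whereas its critical radius is large when $\alpha$ is huge.

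## 5. Hidden Markov models and context trees

### 5.1. Analytic models

Hidden Markov models have infinite memory and are singular: their parameters are not identifiable, and their Fisher information degenerates. Neither feature affects the order of $\lambda_n$.

DEFINITION 2. *A model is analytic if $\Theta$ is a compact subset of $\mathbb R^d$ and the following holds for some neighborhood $U$ of $\Theta$ in $\mathbb C^d$, some $C_0$ and some $\tau\in(0,1)$. Each function $\theta\mapsto\log p_\theta(y|x)$ has a holomorphic extension $f_\theta(x,y)$ to $U$, and on $U$*

$$|f_\theta(x,y)|\le C_0,\qquad|f_\theta(x,y)-f_\theta(x',y)|\le C_0\tau^j$$

*whenever the pasts $x$ and $x'$ end with the same $j\ge0$ letters.*

Let $\Theta_{k,\eta}$ be the set of families $(M_y)_{y\in\mathcal Y}$ of $k\times k$ matrices whose entries are at least $\eta>0$ and whose sum is stochastic. The entry $M_y(s,s')$ is the probability of moving from the hidden state $s$ to $s'$ while emitting $y$. The corresponding $p_\theta(y|x)$ is the law of the next letter given the whole past.

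THEOREM 4. *For every analytic model $\sup_n\lambda_n<\infty$, and therefore $\mathcal R_N=O(1/N)$. The hidden Markov models $\Theta_{k,\eta}$ are analytic.*

Applying corollary 1 to the nonempty models $\Theta_{k,2^{-i}}$ gives:

COROLLARY 2. *There are finite constants $C(k,\eta,\alpha)$ and, for each $N\ge2$, one estimator based on $N$ observations, such that for every source*

$$L_P(\hat p)\le\inf_{k,\eta}\ \inf_{\theta\in\Theta_{k,\eta}}\Big\{L_P(\theta)+\frac{C(k,\eta,\alpha)}N\Big\}.$$

The rate is optimal, since $\Theta_{k,\eta}$ contains an open set of independent sources when $\eta<1/(k\alpha)$. Without the floor $\eta$ the minimax rate is $\log N/N$ ([10]). The upper bound of [10] keeps this logarithm even for a source in $\Theta_{k,\eta}$. The oracle inequality of Lehéricy ([13]) for misspecified hidden Markov models involves logarithmic factors and mixing assumptions. For independent data, the local geometry of another singular family, finite mixtures, was studied in [6].

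### 5.2. Finite context models

We now return to the regression setting of [20]. In this subsection $X_t$ is an arbitrary observed covariate, the process $(X_t,Y_t)$ is stationary, and the estimator also sees $X_1^{N+1}$. A model $m$ is a measurable map $s_m$ from covariates to a set of $D_m$ contexts. Its parameter $\theta_m$ assigns a distribution on $\mathcal Y$ to each context. A prior $\pi$ is given on a countable family of such models.

For a word $a$, let $|a|$ be its length and $a^y$ the number of occurrences of $y$. Let $\mu$ be the Dirichlet distribution with parameters $1/2$, and put

$$q_\beta(b|a)=\frac{\int\prod_y\theta_y^{\beta a^y+b^y}\mu(d\theta)}{\int\prod_y\theta_y^{\beta a^y}\mu(d\theta)},\qquad q(b|a)=\sum_{\beta\in\{1/8,\,1/16,\,\dots\}}4\beta\,q_\beta(b|a).\tag{5.9}$$

These are Krichevsky-Trofimov estimators ([11]), thermalized as in [20] and then mixed over the temperature. Let $A_s$ and $B_s$ be the words formed by the letters which occur in context $s$ at times $1,\dots,n$ and $n+1,\dots,2n$ respectively. The mixture

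$$Q=\sum_m\pi(m)\prod_sq(B_s|A_s)$$

predicts the letters of the second block one after the other, without using future covariates. Hence (3.3) defines an estimator $\hat p_Q$.

Let $\nu_m$ be the number of times $t\in\{1,\dots,n\}$ such that $s_m(X_t)=s_m(X_{n+1})$, and put

$$\Gamma_n(m)=\mathbf E\log\Big(1+\frac\alpha{1+\nu_m}\Big).$$

THEOREM 5. *For every stationary process $(X_t,Y_t)$,*

$$L_P(\hat p_Q)\le\inf_{m,\theta_m}\Big\{L_P(\theta_m)+36\,\Gamma_n(m)+\frac1n\log\frac1{\pi(m)}\Big\}.$$

*Conversely, let $\alpha=2$, and fix a model $m$ and any stationary law for the covariates. Every estimator based on $n$ observations has worst-case excess risk at least $\Gamma_n(m)/12$ over the processes whose letters are drawn from a distribution of $m$, independently given the covariates.*

The fluctuation term depends only on the law of the covariates. If these are exchangeable, then $\mathbf E(1+\nu_m)^{-1}\le D_m/(n+1)$, so that $\Gamma_n(m)\le\alpha D_m/n$, however dependent the letters may be. This is the bound of [20] with an absolute constant in place of its diverging factor $1/\beta$. For fully exchangeable data that rate was known through sample splitting ([21]).

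### 5.3. Implementation

The proof of theorem 5 only uses values $\beta>1/(16n)$, so the weight of the smaller ones can be moved to $\beta=1/8$. For complete context trees of bounded depth with the prior of [22], the sum over $m$ is computed by the context tree weighting recursion, with $q$ at each node. Each of the $n$ terms of (3.3) then needs one pass over the data. We make no claim of efficiency for the other estimators of this paper.

## 6. Proofs

### 6.1. Proof of theorems 1 and 2

Put $A=Y_1^n$ and $B=Y_{n+1}^{2n}$. By the convexity of $-\log$, stationarity and the chain rule,

$$nL_P(\hat p_Q)\le\sum_{j=1}^n\mathbf E\log\frac1{Q_j(Y_{n+j}|Y_1^{n+j-1})}=\mathbf E\log\frac1{Q(B|A)}.\tag{6.10}$$

LEMMA 1. *Let $\phi\ge0$. Suppose that whenever $K_n^c(a,b)>0$, we have $\phi(a)\phi(b)>0$ and (3.6) holds. Then $\hat p_Q$ achieves the remainder $c/n$.*

PROOF OF LEMMA 1. Fix $\theta$ with $L_P(\theta)+c(\theta)<\infty$. Then

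$$\mathbf E\log\frac1{\bar p_\theta(A)}=\mathbf E\log\frac1{\bar p_\theta(B)}\le nL_P(\theta).$$

In particular $K_n^c(A,B)>0$ almost surely, and

$$\log\frac1{Q(B|A)}\le c(\theta)+\frac12\log\frac1{\bar p_\theta(A)}+\frac12\log\frac1{\bar p_\theta(B)}+\log\phi(A)-\log\phi(B).\tag{6.11}$$

The words $A$ and $B$ have the same law, so the last two terms cancel in expectation. We conclude with (6.10). □

A symmetric nonnegative matrix is block diagonal, and each block is irreducible or zero. Take a Perron vector on each irreducible block, and $1$ elsewhere. This gives $\phi>0$ with $K_n^c\phi\le\lambda_n(c)\phi$. If $\lambda_n(c)\le1$, the right side of (3.6) has row sums at most one, so it can be completed into a transition matrix. Lemma 1 proves (i).

For (ii), let $\hat p$ be based on $n$ observations and achieve $c/n$. Define the transition matrix

$$Q(b|a)=\prod_{j=1}^n\hat p\big(b_j\,\big|\,a_j^n\,b_1^{j-1}\big).$$

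Given $a,b\in\mathcal Y^n$, let $P$ be the periodic sequence $\dots abab\dots$ with a uniformly random phase. Summing over one period gives

$$2nL_P(\hat p)=\log\frac1{Q(b|a)Q(a|b)},\qquad2nL_P(\theta)\le2\kappa(\theta)+\log\frac1{\bar p_\theta(a)\bar p_\theta(b)}.$$

Inequality (1.1) for this source therefore implies

$$K_n^{c+\kappa}(a,b)\le\sqrt{Q(b|a)Q(a|b)}.\tag{6.12}$$

For any vector $\psi$, the Cauchy-Schwarz inequality gives

$$\sum_{a,b}|\psi(a)|\sqrt{Q(b|a)}\cdot|\psi(b)|\sqrt{Q(a|b)}\le\sum_a\psi(a)^2.$$

Hence $\lambda_n(c+\kappa)\le1$. Constant penalties give (3.5). □

The upper bound in remark 1 is (6.11) with $c=\log\lambda_n$. For the lower bound, suppose that $Q$ guarantees the constant $c$ in that game. Drawing $(A,B)$ uniformly from $\{(a,b),(b,a)\}$ gives (6.12), so $c\ge\log\lambda_n$.

To prove theorem 2, note that (3.7) is a transition matrix by construction, and that it simplifies to

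$$Q(b|a)=\frac{\phi(b)}{\phi(a)}\sum_\theta\frac{\pi(\theta)}{Z(\theta)}\sqrt{\bar p_\theta(a)\bar p_\theta(b)}.$$

Lemma 1 applies with $c=\log(Z/\pi)\ge0$. □

### 6.2. A bound on the norm

LEMMA 2. *Suppose that $\Theta$ is covered by finitely many cells $\Theta_j$, and let $v_j(a)=\sup_{\theta\in\Theta_j}\sqrt{\bar p_\theta(a)}$ for $a\in\mathcal Y^n$. Then*

$$\lambda_n\le\max_j\sum_l\langle v_j,v_l\rangle.$$

PROOF OF LEMMA 2. Let $V$ be the matrix with columns $v_j$. We have $0\le K_n\le VV^T$ entrywise, so $\lambda_n\le\|VV^T\|=\|V^TV\|$. The norm of a symmetric nonnegative matrix is at most its largest row sum. □

### 6.3. Proof of theorem 3

*Lower bound.* Let $\mathcal C=\mathcal B(q,r)$ with $r^2\le1/2$. For $a\in\mathcal Y^n$ put $v(a)=\sup_{p\in\mathcal C}\sqrt{p(a)}$ and $\psi(a)=\sqrt{q(a)}$. Then $\|\psi\|=1$ and $K_n\psi\ge(1-r^2)^nv$, so that

$$\|v\|^2\le\lambda_n^2(1-r^2)^{-2n}\le\lambda_n^2e^{3nr^2}.$$

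For $p\in\mathcal C$ and words $a^1,\dots,a^L$ of length $n$,

$$p(a^1\dots a^L)\le v(a^1)K_n(a^1,a^2)\cdots K_n(a^{L-1},a^L)v(a^L).$$

Summing over these words gives $S_{Ln}(\mathcal C)\le\lambda_n^{L-1}\|v\|^2$. Hence

$$s_{Ln}(r)\le(L+1)\log\lambda_n+3nr^2.$$

Take $L=2400$. Any $r$ in the set which defines $\varepsilon_{Ln}$ satisfies $r^2\le1/2$ and $s_{Ln}(r)\ge6nr^2$. Thus $\log\lambda_n\ge3nr^2/2401$, and (3.5) gives the result.

*Upper bound.* We need to control the maximum likelihood over a ball on words which are atypical for that ball. The following lemma does so with no regularity assumption.

LEMMA 3. *For any set $\mathcal C$ of distributions on $\mathcal Y$ and any function $T:\mathcal Y\to[1/2,2]$,*

$$\sum_{a\in\mathcal Y^n}\sup_{p\in\mathcal C}p(a)\prod_{t=1}^nT(a_t)\le2\,S_{4n}(\mathcal C)\,\sup_{p\in\mathcal C}(\mathbf E_pT)^n.$$

PROOF OF LEMMA 3. Given $w\in\mathcal Y^{4n}$, keep each letter $y$ independently with probability $T(y)/2$. Output the first $n$ letters kept, if there are that many. Let $W(a|w)$ be the probability of the output $a$.

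Suppose that the letters of $w$ are independent with law $p$. The number of letters kept dominates a binomial variable with parameters $4n$ and $1/4$, whose median is $n$. Given their positions, the letters kept are independent with law $pT/\mathbf E_pT$. Therefore

$$p(a)\prod_tT(a_t)\le2(\mathbf E_pT)^n\sum_wp(w)W(a|w).$$

Take the supremum over $p$ and sum over $a$, using $\sum_aW(a|w)\le1$. □

Put $N=4n$ and $\gamma=1/400$. Fix $\varepsilon>\varepsilon_N$ with $\varepsilon^2\ge400/n$. Then $\gamma N\varepsilon^2\ge4$, and $s_N(r)<\gamma Nr^2$ for all $r\ge\varepsilon$. Let $(p_j)$ be a maximal family in the model with mutual distances larger than $\varepsilon$. We apply lemma 2 to the cells $\mathcal B(p_j,\varepsilon)$.

We first count the cells. Let $r\ge\varepsilon/2$, so that $\gamma Nr^2\ge1$. Suppose that a ball of radius $2r$ contains $M\le e^{Nr^2}$ points with mutual distances larger than $r$. Apply the inequality $\max_ix_i\ge\sum_ix_i-\sum_{i<l}\sqrt{x_ix_l}$ to their likelihoods, and sum over $\mathcal Y^N$:

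$$e^{4\gamma Nr^2}\ge e^{s_N(2r)}\ge M-\frac{M^2}2e^{-Nr^2}\ge\frac M2.$$

Hence $M\le e^{5\gamma Nr^2}$. This is less than $\lfloor e^{Nr^2}\rfloor$, so passing to a subfamily shows that the restriction $M\le e^{Nr^2}$ is automatic. Every ball of radius $2r$ is thus covered by at most $e^{5\gamma Nr^2}$ balls of radius $r$. A ball of radius $\varepsilon/2$ contains at most one $p_l$, and iterating gives

$$\#\{l:\ h(p_j,p_l)\le2^i\varepsilon\}\le\exp\Big(\frac53\gamma N4^i\varepsilon^2\Big).\tag{6.13}$$

We next bound $\langle v_j,v_l\rangle$ by a test between two balls, in the spirit of [2]. Write $p=p_j$, $q=p_l$ and $t=(q-p)/(q+p)\in[-1,1]$, with $0/0=0$. Put

$$\chi=\sum_y\frac{(q-p)^2}{q+p}=\mathbf E_qt-\mathbf E_pt=\mathbf E_pt^2+\mathbf E_qt^2\ \ge\ 2h^2(p,q).$$

Let $T=e^{t/2}$. Then $T\le1+u$, where $u=t/2+t^2/4$ satisfies $|u|\le\frac34|t|$. For $p'\in\mathcal B(p,\varepsilon)$ and $\xi=\sqrt{p'}-\sqrt p$, we have $\sum_y\xi^2\le2\varepsilon^2$ and

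$$(p'-p)u=(2\sqrt p\,\xi+\xi^2)u\le\frac18pt^2+\Big(\frac92+\frac34\Big)\xi^2.$$

The same argument applies to $T^{-1}$ and $q'\in\mathcal B(q,\varepsilon)$. We obtain

$$\mathbf E_{p'}T\le1+\frac12\mathbf E_pt+\frac38\mathbf E_pt^2+11\varepsilon^2,\qquad\mathbf E_{q'}T^{-1}\le1-\frac12\mathbf E_qt+\frac38\mathbf E_qt^2+11\varepsilon^2.$$

The geometric mean of the two right sides is at most their arithmetic mean, which is $1-\chi/16+11\varepsilon^2$. Now multiply $v_j(a)$ by $\prod_i T(a_i)^{1/2}$ and divide $v_l(a)$ by the same factor. The Cauchy-Schwarz inequality and lemma 3 give

$$\langle v_j,v_l\rangle\le2\exp\Big(\gamma N\varepsilon^2+11n\varepsilon^2-\frac n8h^2(p_j,p_l)\Big).$$

Finally, group the indices $l\ne j$ according to the shells $2^{i-1}\varepsilon<h(p_j,p_l)\le2^i\varepsilon$. By (6.13), and since $\frac1{128}-\frac53\gamma\ge\gamma$,

$$\sum_le^{-nh^2(p_j,p_l)/8}\le1+\sum_{i\ge1}\exp\Big(-\Big(\frac1{128}-\frac53\gamma\Big)N4^i\varepsilon^2\Big)\le2.$$

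Lemma 2 yields $\log\lambda_n\le\log4+11.01\,n\varepsilon^2\le12n\varepsilon^2$. We conclude by (3.5), letting $\varepsilon^2$ decrease to $\max(\varepsilon_N^2,400/n)$. □

### 6.4. Proof of theorem 4

Singularities are handled by the following finiteness property. It is a form of the Noetherian argument used for Bautin ideals ([17]), and we include its proof.

LEMMA 4. *Let $\mathcal F$ be a uniformly bounded family of holomorphic functions on an open subset of $\mathbb C^d$, and let $E$ be a compact subset of that open set. There are a finite $\mathcal F_0\subset\mathcal F$ and a constant $C$ such that*

$$\forall z\in E\qquad\sup_{f\in\mathcal F}|f(z)|\le C\max_{f\in\mathcal F_0}|f(z)|.$$

PROOF OF LEMMA 4. By compactness it is enough to work near a point $z_0$. Put $F=\sup_{f\in\mathcal F}|f|$. For $w\in\ell^1(\mathcal F)$ the function $f_w=\sum_fw_ff$ is holomorphic. The ring of holomorphic germs at $z_0$ is Noetherian, so finitely many $f_{w_i}$ generate the same ideal as all the $f_w$. Put $G=\max_i|f_{w_i}|$.

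For large integers $j$, consider the sets

$$\{w:\ |f_w|\le jG\text{ on the ball of radius }1/j\text{ around }z_0\}.$$

They are closed, convex and symmetric, and they cover $\ell^1(\mathcal F)$. By Baire's theorem one of them contains a ball centered at $0$. Thus $F\le C'G$ near $z_0$, for some $C'>0$.

Choose a finite $\mathcal F_0$ outside which each $w_i$ has norm at most $1/(2C')$. Then $G\le\max_i\|w_i\|_1\max_{\mathcal F_0}|f|+F/(2C')$, and the claim follows. □

Consider an analytic model. All constants below depend on the model but not on $n$. Put

$$g=f_\theta-f_{\theta'},\qquad\delta(\theta,\theta')=\sup_{x,y}|g(x,y)|.$$

Fix a past $x^0$, and let $P_\theta(a)=p_\theta(a|x^0)$ on $\mathcal Y^n$. By definition 2, $\bar p_\theta\le e^{\bar\kappa}P_\theta$ with $\bar\kappa=C_0/(1-\tau)$.

*Packing numbers.* Apply lemma 4 on $U\times U$ to the functions $(\theta,\theta')\mapsto g(x,y)$. It gives pairs $(x_i,y_i)$, $i\le r$, such that $\delta\le C_1\max_i|g(x_i,y_i)|$ on $\Theta^2$. The pseudometric $\delta$ is therefore equivalent to the supremum distance on a subset of $\mathbb R^r$. A $\delta$-ball of radius $R$ contains at most

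$$(1+2C_1R/\varepsilon)^r\tag{6.14}$$

points with mutual distances larger than $\varepsilon$.

*Affinities.* Apply lemma 4 to the functions $\tau^{-j}(g(x,y)-g(x',y))$, where $j\ge0$ and $x,x'$ end with the same $j$ letters. On $\Theta^2$, any finite subfamily is bounded by a multiple of $\delta$. Hence

$$|g(x,y)-g(x',y)|\le C_2\tau^j\delta(\theta,\theta')$$

for all such $j,x,x'$. Fix $J$ with $C_2\tau^J\le1/4$. For each pair $(\theta,\theta')$, starting from a point where $|g|\ge3\delta/4$, we find a word $w\in\mathcal Y^J$ and a letter $y$ such that $|g(xw,y)|\ge\delta/2$ for every past $x$.

After any past, $w$ has probability at least $e^{-C_0J}$ under both parameters. After $w$, the two laws of the next letter satisfy $h^2\ge e^{-C_0}\delta^2/32$. The affinity between the two laws of the next $J+1$ letters is thus at most $1-e^{-C_0(J+1)}\delta^2/32$, whatever the past. Iterating over $\lfloor n/(J+1)\rfloor$ blocks, we find $c_1>0$ such that for $n>J$,

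$$\sum_a\sqrt{P_\theta(a)P_{\theta'}(a)}\le e^{-c_1n\delta(\theta,\theta')^2}.\tag{6.15}$$

*Cells.* Let $(\theta_j)$ be a maximal family with mutual distances larger than $n^{-1/2}$. Let $\Theta_j$ be the closed ball of that radius around $\theta_j$, and put $\Lambda_j=\sup_{\theta\in\Theta_j}\log(P_\theta/P_{\theta_j})$. We claim that

$$\mathbf E_{P_{\theta_j}}e^{2\Lambda_j}\le C_3.\tag{6.16}$$

We use chaining, as in [4]. Under $P_{\theta_j}$, the increments of $\log(P_\theta/P_{\theta_j})$ have nonpositive conditional means. This logarithm is therefore at most the sum $W_\theta$ of the centered increments. By the Azuma-Hoeffding inequality,

$$\mathbf Ee^{s(W_\theta-W_{\theta'})}\le e^{s^2n\delta(\theta,\theta')^2/2}.$$

Take nested maximal $2^{-i}n^{-1/2}$-separated subsets $\mathcal N_i$ of $\Theta_j$, with $\mathcal N_0=\{\theta_j\}$. Link each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$, and let $\Delta_i\ge0$ be the largest increment of $W$ along these links. As $W$ is continuous for $\delta$ and $W_{\theta_j}=0$, we have $\Lambda_j\le\sum_{i\ge1}\Delta_i$.

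Each link at level $i$ satisfies $n\delta^2\le4^{1-i}$, so $\mathbf Ee^{2^{i+1}\Delta_i}\le e^8|\mathcal N_i|$. Hölder's inequality and (6.14) give

$$\mathbf Ee^{2\Lambda_j}\le\prod_{i\ge1}\Big(e^8(1+2^{i+1}C_1)^r\Big)^{2^{-i}}<\infty,$$

which is (6.16).

*The norm.* In the notation of lemma 2, $v_j\le(e^{\bar\kappa}P_{\theta_j}e^{\Lambda_j})^{1/2}$. Two applications of the Cauchy-Schwarz inequality, with (6.15) and (6.16), give

$$\langle v_j,v_l\rangle\le e^{\bar\kappa}\Big(\sum_a\sqrt{P_{\theta_j}P_{\theta_l}}\Big)^{1/2}\Big(\sum_a\sqrt{P_{\theta_j}P_{\theta_l}}\,e^{\Lambda_j+\Lambda_l}\Big)^{1/2}\le e^{\bar\kappa}\sqrt{C_3}\,e^{-c_1n\delta(\theta_j,\theta_l)^2/2}.$$

By lemma 2 and (6.14), for all $n>J$,

$$\lambda_n\le e^{\bar\kappa}\sqrt{C_3}\sum_{i\ge0}\big(1+2C_1(i+1)\big)^re^{-c_1i^2/2}.$$

This bound is finite and does not depend on $n$, which proves the first assertion.

*Hidden Markov models.* The complex extension of the filter is due to Han and Marcus ([8]); we recall the argument. For a word $w$ of length $J$, let $M_w=M_{w_1}\cdots M_{w_J}$ and $z=M_w\mathbf 1$. Let $R_s$ be row $s$ of $M_w$ divided by $z_s$. The filter is updated by

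$$F_w(u)=\frac{uM_w}{uM_w\mathbf 1}=\sum_s\frac{u_sz_s}{uz}R_s.$$

For $\theta\in\Theta_{k,\eta}$ we have $z_s/z_{s'}\le1/\eta$. Moreover, $R_s$ is the law of the final hidden state, given the initial state $s$ and the output $w$. Given $w$, the hidden chain is Markov, and at each step all rows of its transition matrix dominate $\eta$ times a common probability vector. Hence $\|R_s-R_{s'}\|_1\le2(1-\eta)^J$.

The derivative of $F_w$ at a point $u$ of the simplex $\Sigma$ is

$$v\mapsto\sum_s\frac{v_sz_s}{uz}\big(R_s-F_w(u)\big).$$

Its $\ell^1$ operator norm is at most $2(1-\eta)^J/\eta$. We choose $J$ so that this is at most $1/4$.

By compactness and continuity, there are $\sigma>0$ and a bounded complex neighborhood $U$ of $\Theta_{k,\eta}$ with the following properties, for all $\theta\in U$, $w\in\mathcal Y^J$ and $y\in\mathcal Y$:

- on the $\sigma$-neighborhood $V$ of $\Sigma$ in $\mathbb C^k$, the map $F_w$ is defined, its derivative has norm at most $1/2$, and $\operatorname{Re}(uM_y\mathbf 1)\ge\eta/2$;
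- $F_w(\Sigma)$ lies within $\sigma/2$ of $\Sigma$.

Since $V$ is convex, the maps $F_w$ are contractions of $V$ into itself. Composing them along a past $x$ gives, as a uniform limit, the filter $u_\theta(x)$. It is holomorphic in $\theta$, and it changes by $O(2^{-j/J})$ when letters older than the last $j$ are modified. Thus $f_\theta(x,y)=\log(u_\theta(x)M_y\mathbf 1)$ satisfies definition 2. □

### 6.5. Proof of theorem 5

We need a version of (6.11) for words of unequal lengths. Fix a positive distribution $\theta$ on $\mathcal Y$. Let $\hat a$ be the empirical distribution of a word $a$, and let $d(\cdot\|\cdot)$ be the Kullback-Leibler divergence. Put

$$g(a)=|a|\,d(\hat a\|\theta),\qquad H(j)=\sum_{i=1}^j\log\Big(1+\frac\alpha i\Big),$$

with $g=0$ for the empty word.

LEMMA 5. *For all words $a$ and $b$,*

$$\log\frac{p_\theta(b)}{q(b|a)}\le\frac{g(a)-g(b)}4+18\big[2H(|a|+|b|)-H(|a|)-H(|b|)\big].$$

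PROOF OF LEMMA 5. The case $|b|=0$ is trivial, so let $|b|\ge1$. Let $u$ and $v$ be the smaller and the larger of the two lengths, and put $T=H(u+v)-H(u)$. The bracket in the statement is at least $T$.

If $u\ge1$, choose $\beta$ in (5.9) such that $u/16<\beta|a|\le u/8$. Since $1+\alpha/i\ge i/(i-1)$ for $i\ge2$, we have $T\ge\log(1+v/u)$. Hence

$$\log\frac{q_\beta(b|a)}{q(b|a)}\le\log\frac1{4\beta}\le\log\frac{4v}u\le2T.$$

If $u=0$, then $a$ is empty and $q=q_\beta$ for every $\beta$. The same bound holds, and the terms involving $a$ below vanish.

For nonnegative $t_y$ with sum $t$, the Dirichlet integral can be written as

$$\int\prod_y\vartheta_y^{t_y}\mu(d\vartheta)=\text{const}\cdot e^{-G(t)}\prod_y\omega(t_y)\cdot\max_\vartheta\prod_y\vartheta_y^{t_y},$$

where $\omega(x)=\Gamma(x+\frac12)(e/x)^x$ and $G(t)=\log\Gamma(t+\frac\alpha2)-t\log t+t$. The digamma function satisfies $\psi_0(x+\frac12)\ge\log x$ ([20], lemma 3) and $\psi_0(x)\le\log x$. Thus $\omega$ is nondecreasing and $G'(t)\le\log(1+\frac\alpha{2t})$. It follows that

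$$\log\frac{p_\theta(b)}{q_\beta(b|a)}\le-g(b)+\min_\vartheta\big\{\beta|a|\,d(\hat a\|\vartheta)+|b|\,d(\hat b\|\vartheta)\big\}+\int_{\beta|a|}^{\beta|a|+|b|}\log\Big(1+\frac\alpha{2t}\Big)dt.\tag{6.17}$$

Take $\vartheta=(\theta+\hat b)/2$. By convexity, $d(\hat b\|\vartheta)\le\frac12d(\hat b\|\theta)$. By Jensen's inequality,

$$d(\hat a\|\vartheta)-2d(\hat a\|\theta)\le\log\sum_y\frac{\theta_y^2}{\vartheta_y}\le\frac12\sum_y\frac{(\theta_y-\hat b_y)^2}{\theta_y+\hat b_y}\le2h^2(\theta,\hat b)\le d(\hat b\|\theta).$$

As $\beta|a|\le u/8$, the minimum in (6.17) is at most $\frac14g(a)+\frac58g(b)$. The first two terms of (6.17) therefore add up to at most $(g(a)-g(b))/4$.

The integral is at most

$$\sum_{i=0}^{v-1}\int_i^{i+1}\log\Big(1+\frac\alpha{u/8+2t}\Big)dt.$$

If $u+i\ge1$, the denominator is at least $(u+i+1)/16$, so the $i$-th term is at most $16\log(1+\frac\alpha{u+i+1})$. If $u=i=0$, that term is at most $1+\log(1+\alpha)\le2\log(1+\alpha)$. The integral is thus at most $16T$. Adding the cost $2T$ of the temperature proves the lemma. □

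Fix $m$ and $\theta_m$. By continuity we may assume that $\theta_m$ is positive. Inequality (6.10) still holds with covariates. Keep only the term $m$ in $Q$, and apply lemma 5 in each context. Since $A_s$ and $B_s$ have the same law, the terms in $g$ cancel in expectation, and

$$nL_P(\hat p_Q)\le nL_P(\theta_m)+\log\frac1{\pi(m)}+36\,\mathbf E\sum_s\big[H(|A_s|+|B_s|)-H(|A_s|)\big].$$

The sum over $s$ equals $\sum_{t=n+1}^{2n}\log(1+\frac\alpha{1+n_t})$, where $n_t$ counts the occurrences of the context $s_m(X_t)$ at times $1,\dots,t-1$. These times include the $n$ which precede $t$. By stationarity each term has expectation at most $\Gamma_n(m)$, which proves the upper bound.

For the converse, draw the Bernoulli parameters of the contexts independently and uniformly in $[0,1]$. Given the covariates, the parameter of the current context has mean posterior variance $1/(6(\nu_m+2))$. By Pinsker's inequality, the average excess risk of any estimator is at least

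$$\mathbf E\frac1{3(\nu_m+2)}\ge\frac16\,\mathbf E\frac1{1+\nu_m}\ge\frac{\Gamma_n(m)}{12}.\qquad\square$$

## 7. Conclusion

The difference between twice-universal coding and statistical estimation observed in [20] has a general description when the data are only assumed to be stationary. Coding is governed by the trace of the matrix (3.4), and estimation by its norm. Bounds on this norm give oracle inequalities with leading constant one, without any concentration inequality for the unknown source.

Several points remain open. The two sides of (3.5) differ by a factor two in sample size, so our criterion does not give sharp constants for the prediction of a single letter. The lower bound says nothing when the boundary cost is infinite. The constant in theorem 4 comes from a Noetherian argument and is not explicit. It would be useful to know its dependence on the number of hidden states, and whether the rate $1/N$ can be reached by an efficient algorithm.

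## REFERENCES

[1] Barron, A. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

[2] Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete 65* (1983), 181–237.

[3] Catoni, O. *Statistical Learning Theory and Stochastic Optimization*. Lecture Notes in Mathematics 1851. Springer, 2004.

[4] Cesa-Bianchi, N., and Lugosi, G. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning 43* (2001), 247–264.

[5] Fogel, Y., and Feder, M. Leave-one-out learning with log-loss. arXiv:2511.12718, 2025.

[6] Gassiat, E., and van Handel, R. The local geometry of finite mixtures. *Trans. Amer. Math. Soc. 366* (2014), 1047–1072.

[7] Grünwald, P., and Mehta, N. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. In *Algorithmic Learning Theory* (2019).

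[8] Han, G., and Marcus, B. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory 52* (2006), 5251–5266.

[9] Han, Y., Jana, S., and Wu, Y. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.

[10] Han, Y., Jiang, T., and Wu, Y. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

[11] Krichevsky, R. E., and Trofimov, V. K. The performance of universal encoding. *IEEE Trans. Inform. Theory 27* (1981), 199–207.

[12] Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist. 1* (1973), 38–53.

[13] Lehéricy, L. Nonasymptotic control of the MLE for misspecified nonparametric hidden Markov models. *Electron. J. Stat. 15* (2021).

[14] Mourtada, J., and Gaïffas, S. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Mach. Learn. Res. 23* (2022).

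[15] Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. Local risk bounds for statistical aggregation. arXiv:2306.17151, 2023.

[16] Parry, W. Intrinsic Markov chains. *Trans. Amer. Math. Soc. 112* (1964), 55–66.

[17] Roussarie, R. *Bifurcations of Planar Vector Fields and Hilbert's Sixteenth Problem*. Birkhäuser, 1998.

[18] Ryabko, B. Y. Twice-universal coding. *Problems of Information Transmission 20*, 3 (1984).

[19] Shtarkov, Y. M. Universal sequential coding of single messages. *Problems of Information Transmission 23*, 3 (1987).

[20] Vert, J.-P. Double mixture and universal inference. Preprint DMA-00-15, École normale supérieure, 2000.

[21] Vert, J.-P. Adaptive context trees and text clustering. *IEEE Trans. Inform. Theory 47* (2001), 1884–1901.

[22] Willems, F. M. J., Shtarkov, Y. M., and Tjalkens, T. J. The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory 41* (1995), 653–664.

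[23] Yang, Y., and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist. 27* (1999), 1564–1599.

[24] Zhang, T. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist. 34* (2006), 2180–2210.
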